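# THE PRICE OF BOUNDARY AGREEMENT: A CONTINUOUS HARD-ROUTED MIXTURE HAS THE CAPACITY OF ONE EXPERT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the jumps of a Top-k mixture of experts be removed by refitting its experts? We show that doing so forfeits the benefit of having many experts. Take $M$ one-hidden-layer experts of width $Q$, linearly independent router vectors in $\mathbb R^d$, and the usual gates. If the layer is continuous, its $MQ$ hidden units use at most $Q$ distinct directions outside the router span. For ReLU experts and $k\le M/2$, continuity lowers the VC dimension from $\Omega(MQd)$ to $O(Qd\log(Qd))$. In an explicit Gaussian model with experts of width $W$, the optimal relative error of continuous repair is exactly $(1-Q/(MW))_+$. The obstruction persists when small jumps are allowed. A trace inequality for shallow networks bounds the trade-off between fidelity and mean-square jump for original experts of any architecture. For Top-1 routing, this bound is asymptotically attained, including its constant. None of the lower bounds restricts the weights or the Lipschitz constant of the repair.

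## 1 INTRODUCTION

A sparse mixture of experts (MoE) stores $M$ networks and evaluates $k$ of them (Shazeer et al., 2017; Fedus et al., 2022). Its purpose is to let capacity grow with $M$ at a nearly fixed cost per input. Its output generally jumps wherever the selected set changes.

Anonymous (2027) studies how much evaluated width is needed to remove these jumps under a fixed router. For shallow experts and a Lipschitz budget $L$, that paper proves two obstructions in the plane. Matching the accuracy of a two-stage repair requires width $\Omega(\log L)$. In a model with $k+1$ experts, optimal repair requires at least $(k+1)/k$ times the original evaluated width. Both results concern the leading coefficient of a risk that tends to zero like $1/L$. With many experts, we find a much larger cost, and it is present for every $L$.

**Continuity removes the advantage of many experts.** A continuous layer has no more features than its average expert has units (Theorem 1). Its memorization capacity is that of one expert, up to a logarithm (Theorem 2). In the standard architecture, the capacity gained from additional experts therefore depends on the jumps.

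**From feature counting to exact repair costs.** In an explicit model, the fraction of the function that a continuous repair can preserve equals the width of one repaired expert divided by the total original width (Theorem 3). At unchanged width this fraction is $1/M$. Vanishing error requires every expert to be as wide as the whole original layer.

**Approximate agreement is also expensive.** Trained experts never agree exactly. Theorem 4 bounds fidelity error plus jump energy from below, using only the diversity and regularity of the original experts. Theorem 5 attains the bound for Top-1 routing.

The arguments use two classical tools, differential annihilation of ridge functions and switching configurations. The new step is to use all interfaces of a cell together. A feature must be copied into each neighboring expert or cancelled at the common boundary, and cancellation never costs less in total than copying.

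## 2 PROBLEM AND COMPUTATIONAL MODEL

The router has scores $s_i(x)=a_i\cdot x+b_i$, where $a_1,\dots,a_M\in\mathbb R^d$ are linearly independent. Let $A$ be their span and $y$ the projection of $x$ onto $A^\perp$. Then $(s,y)$ are affine coordinates on $\mathbb R^d$. For $1\le k<M$, a *layer* is

$$G(x)=\sum_{p=1}^k w_p\,G_{(p)}(x),\tag{1}$$

where $(p)$ is the index of the $p$th largest score. The gates $w_p$ are positive continuous functions of the $k$ largest scores. They sum to one and coincide on tied scores. Examples are softmax over the selected scores, normalized sigmoids, and the arithmetic mean. Where $i$ and $j$ tie for the last selected position, the jump is $w_k(G_i-G_j)$.

**Experts and features.** An expert of *width* $Q$ has the form

$$G_i(x)=\ell_i(x)+\sum_{r=1}^Q g_{ir}(v_{ir}\cdot s+u_{ir}\cdot y).\tag{2}$$

Here $\ell_i$ is affine, and each profile $g_{ir}:\mathbb R\to\mathbb R^m$ is continuous with at most linear growth. This covers ReLU, GELU, SiLU and tanh networks with arbitrary weights and biases. Where stated, we also allow *GLU units*, in which a profile is multiplied by a scalar affine function of $x$, as in SwiGLU (Shazeer, 2020).

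Within an expert, add up the units with proportional arguments and discard any such sum that is a polynomial. Each remaining sum with $u\ne0$ contributes the line $\mathbb Ru\subset A^\perp$, which we call a *feature*. A generic ReLU layer has $MQ$ distinct features when $d\ge M+2$.

A *repair* of a layer $F$ with experts $E_i$ is a layer $G$ with the same router and gates and new experts of the form (2).

**The Gaussian model.** In Sections 5 and 6, the input is standard Gaussian, the $a_i$ are orthonormal, and $b_i=0$. Let $\nu$ be the Gaussian surface measure on $\{s_{(k)}=s_{(k+1)}\}$, normalized to mass one. Write $G^\pm$ for the two one-sided values there, and set

$$\mathcal R(G;F)=\mathbb E\|G-F\|^2,\qquad \mathcal J(G)=\frac12\int\|G^+-G^-\|^2\,d\nu.\tag{3}$$

Let $\mathcal K$ be the Gaussian $L^2$ space of maps $A^\perp\to\mathbb R^m$. For $f\in\mathcal K$ with Hermite components $f_n$, the Gaussian Riesz transform is

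$$\mathcal Tf=\sum_{n\ge1}n^{-1/2}\nabla f_n\in A^\perp\otimes\mathcal K.$$

The $\nabla f_n$ are orthogonal, and $\|\nabla f_n\|^2=n\|f_n\|^2$. Hence, for every unit vector $e$,

$$\|\mathcal Tf\|^2=\operatorname{Var}f,\qquad \|e^\top\mathcal Tf\|\le\operatorname{Lip}(f).\tag{4}$$

If $f$ depends only on the projection $P_Uy$ onto a subspace $U$, then $\mathcal Tf\in U\otimes\mathcal K$.

## 3 BOUNDARY AGREEMENT LEAVES THE FEATURES OF ONE EXPERT

**Theorem 1 (Feature collapse).**

*(a) If a layer with expert widths $Q_1,\dots,Q_M$ is continuous on $\mathbb R^d$, its experts together have at most $\frac1M\sum_iQ_i$ distinct features. If $U$ is their span, then*

$$G(x)=\ell(x)+H(P_Uy,s)\tag{5}$$

*for one affine map $\ell$ and some function $H$.*

*(b) Let $\mathcal V\subset\{0,1\}^M$. Route $x$ to the $S\in\mathcal V$ maximizing $S\cdot s(x)$, and give each $S$ its own branch of the form (2), with width $P_S$. If the resulting function is continuous, the branches together have at most $|\mathcal V|^{-1}\sum_SP_S$ distinct features, and (5) holds.*

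*(c) With GLU units, both feature counts hold up to a factor of two.*

Identical experts show that (a) is tight. Part (b) allows a separately compiled network for every selected set. It also covers grouped and threshold routing. The proof of (a) in fact gives the feature count for any gates under which the jump is a nonzero multiple of $G_i-G_j$.

*Proof idea.* Suppose a feature is absent from $a$ experts. Every expert containing it must cancel it on $a$ hyperplanes with independent normals. This takes at least $2^a$ units. The feature therefore uses at least $(M-a)2^a\ge M$ units in total. Appendix A gives the proof and extends the count to all 0/1 polytopes. □

## 4 A CONTINUITY-INDUCED CAPACITY COLLAPSE

Theorem 1 leaves open whether capacity can be stored in the components of the weights along the router span. For ReLU experts, these components can be controlled too.

Fix the router and gates. Let $\mathcal G_Q$ be the class of scalar layers whose experts are affine functions plus $Q$ ReLUs. Let $\mathcal G_Q^{\rm cont}$ be its continuous members.

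**Theorem 2 (One-expert capacity).** *There is an absolute constant $C$ such that, whenever $3\le M\le d$, $1\le k\le M/2$ and $Q\ge1$,*

$$\operatorname{VCdim}(\mathcal G_Q)\ge(M-k+1)\lfloor Q/4\rfloor d,$$

*whereas*

$$\lfloor Q/4\rfloor d\le\operatorname{VCdim}(\mathcal G_Q^{\rm cont})\le CQd\log(Qd).\tag{6}$$

The upper bound depends on neither $M$ nor $k$.

*Proof idea.* Link units whose creases can match on a routing interface. One real number determines a unit from a linked unit. Each connected component either contains a unit with a constant-size description or has at least $M/8$ members. Thus $O(Qd)$ real numbers describe the whole layer. Appendix B proves this and counts sign patterns. □

## 5 AN EXACT WIDTH–FIDELITY LAW

In the Gaussian model, let $u_{ir}$, for $i\le M$ and $r\le W$, be orthonormal vectors in $A^\perp$. Define

$$E_i(y)=\frac1{\sqrt W}\sum_{r=1}^W\psi(u_{ir}\cdot y),\qquad \psi(z)=\frac{|z|-\sqrt{2/\pi}}{\sqrt{1-2/\pi}}.\tag{7}$$

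Each expert is an affine function plus $W$ ReLUs.

**Theorem 3 (Exact cost of continuous repair).** *For the model (7), every $1\le k<M$ and every $Q\ge0$,*

$$\inf_{\substack{G\text{ continuous repair}\\ \text{of width }Q}}\frac{\mathcal R(G;F)}{\mathbb E|F|^2}=\Big(1-\frac Q{MW}\Big)_+.\tag{8}$$

*The lower bound also holds for compiled branches of width $Q$ as in Theorem 1(b). If $G$ may be any continuous layer with $M'$ experts of width $Q$ and a new router, the lower bound holds with $Q+M'$ in place of $Q$.*

In particular, a compiled repair with vanishing error must evaluate at least $MW$ units. This is the cost of running every original expert.

**The attaining construction.** Choose $Q$ original units $g_\alpha(z_\alpha)$, and let $j(\alpha)$ be the expert that owns unit $\alpha$. Take compactly supported continuous approximations $\tilde g_\alpha$ of their profiles, and put

$$G_i=\sum_\alpha\tilde g_\alpha\big(z_\alpha+\Lambda(s_{j(\alpha)}-s_i)\big).\tag{9}$$

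Then $G_i=G_j$ whenever $s_i=s_j$, so the layer is continuous. As $\Lambda\to\infty$, every unit not owned by expert $i$ tends to zero almost everywhere in $G_i$. Appendix C completes the proof.

The same construction works with ReLUs alone at a constant-factor cost. A compactly supported tent takes three ReLUs, so width $3M(W+2)$ gives vanishing error for any scalar ReLU layer of width $W$.

## 6 A SHARP FIDELITY–JUMP TRADE-OFF

We now allow jumps and drop the orthogonal-feature assumption. In the Gaussian model, let the original experts $E_i(y)$ be any elements of $\mathcal K$. Define their diversity and directional scale by

$$\mathcal D=\frac12\operatorname*{avg}_{i\ne j}\operatorname{Var}(E_i-E_j),\qquad B=\max_{i\ne j}\max_{\|e\|=1}\|e^\top\mathcal T(E_i-E_j)\|.$$

By (4), $B\le\max_{i\ne j}\operatorname{Lip}(E_i-E_j)$. With $\varphi,\Phi$ the standard normal density and distribution function, put

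$$\kappa(t)=\frac{\varphi(t)/\Phi(t)}{\mathbb E[\varphi(s_{(k)})/\Phi(s_{(k)})]},\qquad \Psi_M(\lambda)=\mathbb E\Big[w_k^2\,\frac{\lambda\kappa(s_{(k)})}{1+\lambda\kappa(s_{(k)})}\Big].$$

**Theorem 4 (Fidelity–jump inequality).** *For every $k$ and $\varepsilon>0$ there is $M_0(k,\varepsilon)$ with the following property. For $M\ge M_0$, all dimensions, all original experts as above and all $\lambda>0$, every width-$Q$ repair satisfies*

$$\mathcal R(G;F)+\lambda\mathcal J(G)\ge\big(\Psi_M(\lambda)-\varepsilon\big)_+\Big(\mathcal D-(1+\varepsilon)\frac{kQB^2}{M}\Big).\tag{10}$$

*For GLU units, replace $Q$ by $2Q$.*

For a continuous Top-1 repair, letting $\lambda\to\infty$ gives, for $\varepsilon<1$,

$$\mathcal R(G;F)\ge(1-\varepsilon)\big(\mathcal D-(1+\varepsilon)QB^2/M\big).\tag{11}$$

If the experts have equal means, ignoring the router and averaging them has risk $(1-1/M)\mathcal D$. A continuous repair of width $o(M\mathcal D/B^2)$ is therefore asymptotically no better than that average.

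**Linear experts already suffer the obstruction.** Let $d\ge2M$ and let $E_i(y)$ be the $i$th cyclic shift of the coordinates of $y$. These experts have no hidden units, while $\mathcal D=d-M$ and $B\le2$. By (11), a continuous Top-1 repair with risk at most $\mathcal D/2$ needs width $(1/8-o(1))M(d-M)$ or more.

**Theorem 5 (Exact Top-1 frontier).** *In the model (7) with $k=1$, let $M\to\infty$, $Q/W\to\infty$ and $Q/(MW)\to\theta\in[0,1]$. For every fixed $\lambda>0$, the infimum over width-$Q$ repairs satisfies*

$$\inf_G\big[\mathcal R(G;F)+\lambda\mathcal J(G)\big]\longrightarrow(1-\theta)\int_0^\infty\frac{\lambda t}{1+\lambda t}\,e^{-t}\,dt.\tag{12}$$

At $\lambda=1$ the integral is about $0.404$, while the unrepaired layer has objective value one.

*Proof idea.* The mixed Hessians $\nabla_s\nabla_y$ of a width-$Q$ network lie in a fixed matrix space of dimension at most $Q$. Every matrix orthogonal to that space gives a differential identity. We integrate these identities over a cell and average over its facets. This shows that boundary averages are controlled by interior averages, except in about $Q/M$ directions per facet. In all other directions, a repair that follows the original experts inherits their jumps. Appendix D proves the trace inequality, and Appendix E proves both theorems. □

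If the original experts also depend on $s$ and are $K$-Lipschitz, apply (10) to $E_i(0,y)$. This substitution changes $(\mathcal R+\lambda\mathcal J)^{1/2}$ by at most $K\sqrt M$.

## 7 RELATION TO EXISTING APPROACHES AND COMPUTATIONAL SCOPE

**Sparse and continuous routing.** The closest work is Anonymous (2027), which supplies the fixed-router repair problem and the accounting by evaluated width. Its Top-k bound counts knots on one interface and assumes arithmetic-mean gates. Theorem 3 allows input-dependent gates, raises the necessary width factor from $(k+1)/k$ to $M$, and concerns a risk that does not vanish as $L$ grows.

Huu et al. (2026) analyze the geometry of routing discontinuities. Puigcerver et al. (2022) relate instability to disagreement between experts and observe redundancy among trained experts. Theorems 1 and 4 quantify the redundancy that boundary agreement forces. Jelassi et al. (2025) establish memorization advantages of MoEs, and Boix-Adserà and Rigollet (2025) establish expressivity advantages of fine-grained experts. Neither work imposes continuity.

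**Approximation and representation.** Annihilating ridge functions by directional derivatives is classical, as is uniqueness of ridge decompositions up to polynomials (Lin and Pinkus, 1993; Pinkus, 2015). Anonymous (2027) turns annihilation into a quantitative certificate, which suggested the approach in Appendix D. Point sets whose projections cancel are the switching components of discrete tomography (see Matoušek et al., 2008), and Lemma 7(i) is the standard cube argument. Fornasier et al. (2021) use the span of a shallow network's Hessians to identify its weights. The contributions here are the count over all routing cells, the resulting capacity bound, and the trace inequality with its sharp consequences.

**What changing the gate buys.** Our lower bounds concern the layer (1), whose gates stay positive at a switch. They do not apply to ReLU routing (Wang et al., 2025), to the smoothing of Huu et al. (2026), or to the clipping head of Anonymous (2027). The results explain why such architectural changes are needed. For independent router vectors, no training objective can make (1) continuous while retaining the capacity of $M$ shallow ReLU experts.

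## 8 LIMITATIONS AND CONCLUSION

**Limitations.** We treat one layer with shallow repaired experts and linearly independent router vectors. Theorems 1–3 assume continuity on all of $\mathbb R^d$. Theorem 4 replaces this by an average jump, but assumes Gaussian inputs and an orthonormal router, and its error term decays slowly in $M$. For $k\ge2$ it charges only the last selected expert, and we do not claim that it is sharp. The exact upper bounds in (8) and (12) use the freedom to choose profiles in (2). No experiments are reported.

**Conclusion.** Continuity reduces a standard hard-routed mixture to the features of one expert and, for ReLU experts, to the capacity of one expert up to a logarithm. Preserving the original function can cost a factor $M$ in width. For Top-1 routing, this factor remains necessary even when the jumps are only required to be small on average.

## REFERENCES

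Anonymous. Beyond boundary agreement: Sharp repair costs for hard-routed mixtures of experts. Under review at *ICLR*, 2027.

E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4:193–215, 1988.

E. Boix-Adserà and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839, 2025.

S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

W. Fedus, B. Zoph, and N. Shazeer. Switch Transformers: Scaling to trillion parameter models with simple and efficient sparsity. *JMLR*, 23(120):1–39, 2022.

M. Fornasier, J. Vybíral, and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 10:625–695, 2021.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

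T. T. Huu, H.-T. Nguyen, T.-H. Nguyen, N.-T. Ho, V.-H. Tran, T. Quan, and T. M. Nguyen. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.

S. Jelassi et al. Mixture of parrots: Experts improve memorization more than reasoning. In *ICLR*, 2025.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75:295–311, 1993.

J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from k projections? *SIAM Journal on Discrete Mathematics*, 22:1605–1623, 2008.

A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

J. Puigcerver, R. Jenatton, C. Riquelme, P. Awasthi, and S. Bhojanapalli. On the adversarial robustness of mixture of experts. In *NeurIPS*, 2022.

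N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.

N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. In *ICLR*, 2017.

Z. Wang, J. Zhu, and J. Chen. ReMoE: Fully differentiable mixture-of-experts with ReLU routing. arXiv:2412.14711, 2025.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133:167–178, 1968.

## A FEATURE COUNTING

### A.1 Separating units on a facet

**Lemma 6.** *Let $C$ be a nonempty relatively open subset of a linear hyperplane $\Sigma\subset\mathbb R^M$. Suppose finitely many ordinary or GLU units sum to a polynomial on $C\times A^\perp$. Fix $z=v\cdot s+u\cdot y$ with $u\ne0$. Then the units whose arguments restrict to nonzero multiples of $z$ sum to a polynomial on all of $\Sigma\times A^\perp$.*

*Proof.* Choose linear coordinates $(z,\xi)$ on $\Sigma\times A^\perp$. The indicated sum has the form $g_0(z)+\sum_a\xi_ag_a(z)$.

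Every other unit has an argument that is constant along some direction $e$ with $\partial_ez=1$. That unit is annihilated by $\partial_e^2$ in the sense of distributions. Multiply these operators, together with enough factors $\partial_z$ to annihilate the polynomial. The product has the form $\prod_{b=1}^n(\partial_z+c_b\cdot\nabla_\xi)$. Applying it gives

$$g_0^{(n)}(z)+\sum_a\xi_ag_a^{(n)}(z)+\sum_a\Big(\sum_bc_{ba}\Big)g_a^{(n-1)}(z)=0\quad\text{on }C\times A^\perp.$$

Since $u\ne0$, the variable $z$ takes every real value on this open set. Differentiating in $\xi_a$ shows that $g_a^{(n)}=0$ on $\mathbb R$ for each $a\ge1$. Then $g_0^{(n)}$ is constant, so all the profiles are polynomials. □

### A.2 Counting over a 0/1 polytope

A point $v$ of a set $X$ has a *partner along* $n$ if $X$ contains another point of $v+\mathbb Rn$.

**Lemma 7.**

*(i) Let $X$ be finite and nonempty, and let $n_1,\dots,n_r$ be linearly independent. If every point of $X$ has partners along at least $q$ of these directions, then $|X|\ge2^q$.*

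*(ii) Let $\mathcal V\subset\{0,1\}^M$, and let $X_S\subset\mathbb R^M$, for $S\in\mathcal V$, be finite sets, not all empty. Suppose each $v\in X_S$ has a partner in $X_S$ along $S-S'$ for all but at most $e$ of the edges $SS'$ of $\operatorname{conv}\mathcal V$ with $X_{S'}=\emptyset$. Then $\sum_S|X_S|\ge2^{-e}|\mathcal V|$.*

*Proof.* (i) Use induction on $q$. If $q\ge1$, two points of $X$ differ by a nonzero multiple of some $n_j$. Take a linear functional equal to one on $n_j$ and zero on the other directions. It takes at least two values on $X$. Each nonempty level set satisfies the hypothesis with $q-1$.

(ii) Use induction on $|\mathcal V|$. If two vertices have nonempty sets, split $\mathcal V$ by a coordinate in which they differ. Both halves span faces, and an edge of a face is an edge of the polytope. Apply the induction hypothesis to both halves and add.

Otherwise only one $X_S$ is nonempty. Let $r=\dim\operatorname{conv}\mathcal V$. There are $r$ edges at $S$ with independent directions, so (i) gives $|X_S|\ge2^{r-e}$. Some $r$ coordinates are injective on the affine hull of $\mathcal V$, so $|\mathcal V|\le2^r$. □

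### A.3 Proof of Theorem 1

In case (b), every edge $SS'$ of $\operatorname{conv}\mathcal V$ corresponds to a common facet of two routing cells. Continuity gives

$$G_S=G_{S'}\text{ on }C\times A^\perp,\quad\text{with }C\ne\emptyset\text{ relatively open in }\{(S-S')\cdot s=0\}.\tag{13}$$

In case (a), any two experts tie for the last position on such a set, and $w_k>0$. Thus (13) holds with $\mathcal V$ the standard basis and the experts as branches. It suffices to work from (13).

Fix a feature $\mathbb Ru$. Let $f_{S,v}$ be the sum of the units of $G_S$ whose argument is a nonzero multiple of $v\cdot s+u\cdot y$. Put

$$X_S=\{v:f_{S,v}\text{ is not a polynomial}\}.$$

Let $v\in X_S$, and let $SS'$ be an edge with $X_{S'}=\emptyset$. By Lemma 6,

$$\sum_{v'\in v+\mathbb R(S-S')}(f_{S,v'}-f_{S',v'})$$

is a polynomial on the facet hyperplane. For ordinary units, $f_{S,v}$ remains non-polynomial there, because $u\ne0$. Some other term must then be non-polynomial, so $v$ has a partner in $X_S$ along $S-S'$.

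Lemma 7(ii), with $e=0$, shows that this feature uses at least $|\mathcal V|$ units. Different features use different units. This proves the counts in (a) and (b).

For GLU units, use coordinates $(z,s,y')$, where $z=v\cdot s+u\cdot y$ and $y'$ is the component of $y$ orthogonal to $u$. View $f_{S,v}$ as an affine function of $(s,y')$ with values in the space of continuous functions of $z$ modulo polynomials. If it restricted to a polynomial on two different facet hyperplanes, this affine function would vanish on both, and hence everywhere. That would contradict $v\in X_S$. Different edges at $S$ give different hyperplanes, so Lemma 7(ii) applies with $e=1$. This proves (c).

Finally, for ordinary units, every discarded polynomial has linear growth and is therefore affine. So each branch is an affine map plus a function of $(P_Uy,s)$. The sets in (13) are invariant under translation along $(U+A)^\perp$. The linear parts of adjacent branches consequently agree on that subspace. The graph of a polytope is connected, which gives (5). □

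## B PROOF OF THE CAPACITY BOUNDS

### B.1 Creases cross almost every interface

Take a continuous layer in $\mathcal G_Q$. Write each expert as $\ell_i+\sum_rc_{ir}|f_{ir}|$, where $c_{ir}\ne0$ and the $f_{ir}$ are nonconstant, pairwise non-proportional affine functions. We refer to the $f_{ir}$ as its units. If $k=1$, absorb into $\ell_i$ every unit that does not change sign on cell $i$. This leaves the layer unchanged.

Call a unit *sparse* if it is a constant plus a linear combination of at most four scores.

*Claim.* Let $f$ be a non-sparse unit of expert $i$. For all but at most two indices $j\ne i$, it changes sign on a facet where $i$ and $j$ tie for the last position.

Use the coordinates $s_i$, $y$, and $t_l=s_i-s_l$ for $l\ne i$. On such a facet, $t_j=0$, a prescribed set of $k-1$ other $t_l$ is negative, and the rest are positive. The coordinates $s_i$ and $y$ are free, so the claim holds if $f$ depends on them. Otherwise $f=v\cdot t+b$, with at least four nonzero $v_l$.

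- Suppose $k\ge2$. For any $j$, two nonzero coefficients with indices other than $j$ have the same sign. Since $k\le M-2$, we can choose a facet on which exactly one of these two coordinates is negative. There $f$ is unbounded in both directions.
- Suppose $k=1$. Replacing $f$ by $-f$ if necessary, assume $b\le0$. Since $f$ changes sign on the positive orthant, some $v_l$ is positive, and either $b<0$ or some $v_{l'}$ is negative. Then $f$ changes sign on every facet with $j\notin\{l,l'\}$.

This proves the claim.

### B.2 A short description of the layer

Link two units if a nonzero multiple of one equals the other plus $t(s_i-s_j)$, for some $t,i,j$.

When $f$ changes sign on a facet between $i$ and $j$, the function $|f|$ has a crease there. Since the two experts agree on the facet, another unit of expert $i$ or $j$ has the same zero set within the hyperplane $s_i=s_j$. After rescaling, that unit is $f+t(s_i-s_j)$.

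Consider a connected component with no sparse unit. Suppose it is absent from a set $J$ of $a$ experts, and take one of its units $f$, belonging to expert $i$. The functions $s_i-s_j$, for $j\in J$, are linearly independent. After removing at most one of them, their span $N_0$ does not contain $f$.

Each unit has at most one multiple in the affine space $f+N_0$. Let $X$ be the set of such multiples of units in this component and this expert. By the claim, every point of $X$ has partners along at least $a-3$ independent directions. Lemma 7(i) gives $|X|\ge2^{a-3}$. This holds in each of the $M-a$ experts meeting the component. The component therefore has at least

$$(M-a)2^{a-3}\ge M/8$$

units, and there are at most $8Q$ such components.

Choose a spanning tree of every component, rooted at a sparse unit when there is one. A sparse root takes five real parameters. Each of the at most $8Q$ other roots takes $d+1$. After rescaling, every remaining unit takes one. There are also at most $MQ$ coefficients $c_{ir}$.

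It remains to describe the affine parts. Near a generic point of a facet between experts $1$ and $i$, each $|f|$ equals $f$ or $-f$ on the facet. Agreement there gives

$$\ell_i=\ell_1+\sum_r\pm c_{1r}f_{1r}+\sum_r\pm c_{ir}f_{ir}+t_i(s_i-s_1)$$

for some signs and some $t_i\in\mathbb R$.

Thus $\mathcal G_Q^{\rm cont}$ is covered by $(MQ)^{O(MQ)}$ families, each with $p=O(Qd+MQ)=O(Qd)$ real parameters. At a fixed input, every $f_{ir}$ is linear in these parameters. Once the signs of the $f_{ir}$ are fixed, the output is a polynomial of degree at most two in them.

### B.3 Proof of Theorem 2

We use Warren's bound in the following form: $T\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDT/p)^p$ sign patterns in $\{-1,0,1\}^T$ (Warren, 1968; Goldberg and Jerrum, 1995).

Suppose $n\ge p$ points are shattered. Apply the bound first to the units and then, for each of their sign patterns, to the outputs. For an absolute constant $C'$,

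$$2^n\le(MQ)^{O(MQ)}(C'nMQ)^{2p}.$$

Since $M\le d$, this gives $n=O(Qd\log(Qd))$.

For the lower bounds, $4\lceil n/d\rceil$ ReLUs can fit arbitrary labels on any $n$ points in general position (Bubeck et al., 2020, extending Baum, 1988). Identical experts then give the lower bound in (6). Without continuity, set experts $1,\dots,k-1$ to zero. For each $i\ge k$, place $\lfloor Q/4\rfloor d$ points in general position in the cell selecting $\{1,\dots,k-1,i\}$. Expert $i$ alone determines the signs at these points. □

## C PROOF OF THE EXACT REPAIR LAW

Index the original units by $\alpha=(i,r)$. Then

$$F=\sum_\alpha c_\alpha(s)\psi(u_\alpha\cdot y).$$

The functions $\psi(u_\alpha\cdot y)$ are orthonormal and independent of $s$. By symmetry of the scores, $\mathbb Ec_\alpha^2=\mathbb E|F|^2/(MW)$.

**Lower bound.** Since $\psi$ is even, centered and of norm one,

$$\mathcal T[\psi(u_\alpha\cdot y)]=u_\alpha\psi^\sharp(u_\alpha\cdot y)$$

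for an odd function $\psi^\sharp$ of norm one. By Theorem 1, $G$ has the form (5) with $\dim U\le Q$. For fixed $s$, it follows that $(I-P_U)\mathcal TG(s,\cdot)$ is constant in $y$. It is therefore orthogonal to every $\psi^\sharp(u_\alpha\cdot y)$. By (4),

$$\mathcal R(G;F)\ge\mathbb E_s\|(I-P_U)\mathcal T(G-F)\|^2\ge\sum_\alpha\mathbb Ec_\alpha^2\,\|(I-P_U)u_\alpha\|^2.$$

Orthonormality gives $\sum_\alpha\|P_Uu_\alpha\|^2\le Q$. This proves the lower bound in (8), including the case of compiled branches.

With a new router, (5) makes $G$ an affine map plus a function of at most $Q+M'$ linear forms of $x$. Let $U$ be the span of their projections onto $A^\perp$, and repeat the argument.

**Upper bound.** Apply (9) to $\min\{Q,MW\}$ original units. The scores are almost surely distinct. As $\Lambda\to\infty$, each $G_i$ converges boundedly and almost everywhere to the sum of the chosen truncated units that it owns. Now let the truncated profiles converge to the original profiles in Gaussian $L^2$. The risk tends to the sum of $\mathbb Ec_\alpha^2$ over the omitted units, which is (8). □

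## D A TRACE INEQUALITY FOR SHALLOW NETWORKS

Fix a level $\tau\ge1$ and an integer $N\ge2$. Let $\mu$ be the standard normal law conditioned to lie below $\tau$, with density $p=\varphi/\Phi(\tau)$. On $(-\infty,\tau]$, define

$$h(t)=c\min\{1,\tau^2(\tau-t)\},\qquad\rho=hp,\qquad R(t)=\int_{-\infty}^t\rho,$$

where $c$ makes $\rho$ a probability density. Note that $\rho(\tau)=0$ and $R(\tau)=1$. With scalar norms taken in $L^2(\mu)$, put

$$\alpha=R/p,\qquad\beta=\rho'/p,\qquad\eta^2=2\|\alpha\|^2\|\beta\|^2\big(N^{-1}+\|h\|^2-1\big).$$

**Lemma 8 (Averaged trace inequality).** *Let $T:(-\infty,\tau]^N\to A^\perp\otimes\mathcal K$ be $C^1$, with $T$ and its derivatives of polynomial growth. Suppose $(\partial_1T,\dots,\partial_NT)$ takes values in $V\otimes\mathcal K$, where $V\subset\mathbb R^N\otimes A^\perp$ has dimension at most $P$.*

*For $0<\delta<1$, there are subspaces $U_j\subset A^\perp$ with $\sum_j\dim U_j\le P/(1-\delta)$ such that the following holds. Whenever $Y_j\perp U_j\otimes\mathcal K$ and $\bar Y=N^{-1}\sum_jY_j$,*

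$$\Big|\frac1N\sum_j\int\langle T|_{s_j=\tau},Y_j\rangle\prod_{l\ne j}\rho(s_l)\,ds_l\Big|\le\|h\|^N\|T\|_{L^2(\mu^N)}\Big[\|\bar Y\|+\frac\eta\delta\Big(\frac1N\sum_j\|Y_j\|^2\Big)^{1/2}\Big].\tag{14}$$

*Proof.* **Remove the exceptional directions.** Let $\Pi$ be the orthogonal projection onto $V$, with blocks $\Pi_{lj}$ acting on $A^\perp$. The diagonal blocks satisfy $0\preceq\Pi_{jj}\preceq I$ and $\sum_j\operatorname{tr}\Pi_{jj}\le P$. Let $U_j$ be the span of the eigenvectors of $\Pi_{jj}$ with eigenvalue above $1-\delta$. The dimension bound follows.

Taking the inverse on $U_j^\perp$, define

$$Z_j=(I-\Pi_{jj})^{-1}Y_j,\qquad Z_{lj}=\Pi_{lj}Z_j\quad(l\ne j),\qquad\zeta^2=\frac1N\sum_j\|Z_j\|^2.$$

Then $\|Z_j\|\le\|Y_j\|/\delta$, and

$$\sum_{j\ne l}\|Z_{lj}\|^2\le N\zeta^2,\qquad\sum_l\Big\|\sum_{j\ne l}Z_{lj}\Big\|^2\le N\zeta^2.\tag{15}$$

The first inequality holds because $\Pi$ is a contraction. For the second, both $\Pi$ and its block diagonal lie between $0$ and $I$, so their difference has norm at most one.

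**Integrate the differential identity.** The gradient of $T$ is orthogonal to $(I-\Pi)(e_j\otimes Z_j)$. Hence

$$\langle\partial_jT,Y_j\rangle=\sum_{l\ne j}\langle\partial_lT,Z_{lj}\rangle.$$

Multiply by $R(s_j)\prod_{l\ne j}\rho(s_l)$ and integrate by parts. Gaussian decay removes the terms at $-\infty$. Since $\rho(\tau)=0$, the only boundary term is at $s_j=\tau$. Averaging over $j$ shows that the expression inside the absolute value in (14) equals

$$\mathbb E_{\mu^N}\Big\langle T,\ \bar Y\prod_lh(s_l)-\Xi\Big\rangle,\qquad\Xi=\frac1N\sum_{j\ne l}Z_{lj}\,\alpha(s_j)\beta(s_l)\prod_{q\ne j,l}h(s_q).\tag{16}$$

**Bound the correction.** We have $\|h\|\ge\mathbb E_\mu h=1$. Put $\hat h=h/\|h\|$, and write

$$\alpha=a\hat h+\alpha_\perp,\qquad\beta=b\hat h+\beta_\perp,$$

with $\alpha_\perp,\beta_\perp$ orthogonal to $h$. Since $\mathbb E_\mu\beta=\int\rho'=0$,

$$b^2\le\langle\beta,h-1\rangle^2\le\|\beta\|^2(\|h\|^2-1).$$

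Expand $N\|h\|^{2-N}\Xi$. Two terms are orthogonal whenever their factors orthogonal to $h$ occupy different sets of coordinates. By (15) and Cauchy–Schwarz, the parts with zero, one and two such factors have squared norms at most, respectively,

$$a^2b^2N^2\zeta^2,\qquad2a^2\|\beta_\perp\|^2N\zeta^2+2b^2\|\alpha_\perp\|^2N^2\zeta^2,\qquad2\|\alpha_\perp\|^2\|\beta_\perp\|^2N\zeta^2.$$

Their sum is at most

$$2\|\alpha\|^2\big(\|\beta\|^2/N+b^2\big)N^2\zeta^2\le\eta^2N^2\zeta^2.$$

Thus $\|\Xi\|\le\|h\|^N\eta\zeta$. Applying Cauchy–Schwarz in (16) proves (14). □

**Lemma 9 (Typical levels).** *Fix $K>1$. As $N\to\infty$, uniformly over levels with $K^{-1}\le N(1-\Phi(\tau))\le K$,*

$$\|h\|^N=1+O\big((\log N)^{-1/2}\big),\qquad\eta=O\big((\log N)^{-1/2}\big).$$

*Proof.* Mills' ratio gives $\tau\sim\sqrt{2\log N}$ and $\varphi(\tau)\asymp\tau/N$. The strip $[\tau-\tau^{-2},\tau]$ therefore has $\mu$-mass $O(1/(N\tau))$. Consequently

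$$\|h\|^2\le c=1+O(1/(N\tau)),$$

which proves the first estimate.

Next, $\beta=h'-th$, so $\|\beta\|^2=O(\tau^3/N+1)=O(1)$. Finally, $R\le c\,\Phi/\Phi(\tau)$ gives

$$\|\alpha\|^2\le\frac{c^2}{\Phi(\tau)}\int_{-\infty}^\tau\frac{\Phi(t)^2}{\varphi(t)}\,dt=O\Big(\frac1{\tau\varphi(\tau)}\Big)=O(N/\tau^2).$$

Substitution yields $\eta^2=O(\tau^{-2})$. □

## E PROOFS OF THE FIDELITY–JUMP THEOREMS

### E.1 Conditioning on the selection threshold

Mollifying the profiles changes $\mathcal R$ and $\mathcal J$ by arbitrarily little, by dominated convergence. We may therefore assume that the profiles are smooth and that their derivatives have at most linear growth.

Put $N=M-k$. Let $\omega$ record the identities and values of the $k-1$ largest scores, together with $\tau=s_{(k)}$. Let $I$ be the set of the other $N+1$ experts. Given $\omega$, the two measures in (3) have the following form.

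- Under the input law, the last selected expert is uniform on $I$. The other $N$ scores in $I$ are independent with law $\mu$.
- Under $\nu$, the tied pair is uniform among pairs in $I$. The other $N-1$ scores in $I$ are independent with law $\mu$.

Up to constants and common factors, the two densities of $\omega$ are $\varphi(\tau)\Phi(\tau)^N$ and $\varphi(\tau)^2\Phi(\tau)^{N-1}$. Their normalized ratio is $\kappa(\tau)$. Write $r_\omega$ and $j_\omega$ for the conditional versions of $\mathcal R$ and $\mathcal J$. Then

$$\mathcal R+\lambda\mathcal J=\mathbb E\big[r_\omega+\lambda\kappa(\tau)j_\omega\big].\tag{17}$$

### E.2 Proof of Theorem 4

Fix $\omega$ with $\tau\ge1$. All gates are now constants; write $w=w_k$. For $i\in I$, let $T_i=\mathcal T(G-F)$ on the set where $i$ is the last selected expert. Regard $T_i$ as a function of the $N$ unselected scores.

**Apply the trace inequality.** On this set $F$ does not depend on those scores, and $G$ has at most $kQ$ units. The mixed Hessian $\nabla_s\nabla_y$ of a unit is a multiple of $v\otimes u$. For a GLU unit whose affine factor has gradient $(\tilde v,\tilde u)$, it lies in the span of $v\otimes u$ and $\tilde v\otimes u+v\otimes\tilde u$.

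The map $\mathcal T$ is the gradient followed by an operator acting only on $\mathcal K$, so it preserves these linear constraints. Lemma 8 applies to $T_i$ with $P=kQ$, or $P=2kQ$ for GLU units. Denote the resulting subspaces by $U_{ij}$, for $j\in I\setminus\{i\}$.

Let $Y_{ij}$ be the projection of $\mathcal T(E_i-E_j)$ onto $(U_{ij}+U_{ji})^\perp\otimes\mathcal K$. Then $Y_{ji}=-Y_{ij}$. All averages below are over $I$. Put

$$\mathcal Y=\frac12\operatorname*{avg}_{i\ne j}\|Y_{ij}\|^2,\qquad\mathcal D_I=\frac12\operatorname*{avg}_{i\ne j}\operatorname{Var}(E_i-E_j).$$

Each removed direction accounts for at most $B^2$ of the squared norm. Hence

$$\mathcal Y\ge\mathcal D_I-\frac{PB^2}{(1-\delta)N}.\tag{18}$$

**Use antisymmetry.** Let $\bar Y_i=N^{-1}\sum_{j\ne i}Y_{ij}$ and $q=\operatorname{avg}_i\|\bar Y_i\|^2$. The $\bar Y_i$ sum to zero, so

$$2q=\operatorname*{avg}_{i\ne j}\langle Y_{ij},\bar Y_i-\bar Y_j\rangle\le\sqrt{2\mathcal Y}\,\sqrt{2q(1+1/N)}.$$

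Therefore $q\le(1+1/N)\mathcal Y$.

On the facet between $i$ and $j$, the transformed jump of $G$ is

$$\Delta_{ij}=T_i-T_j+w\,\mathcal T(E_i-E_j).$$

Pair this identity with $Y_{ij}$, integrate against the probability density $\rho^{\otimes(N-1)}$, and average. This gives

$$2w\mathcal Y=\operatorname*{avg}_{i\ne j}\int\langle\Delta_{ij},Y_{ij}\rangle\,\rho^{\otimes(N-1)}-2\operatorname*{avg}_{i\ne j}\int\langle T_i,Y_{ij}\rangle\,\rho^{\otimes(N-1)}.$$

By (4) and Cauchy–Schwarz, the first term is at most $2\|h\|^N\sqrt{j_\omega\mathcal Y}$. By (4) and Lemma 8, the second has absolute value at most

$$2\|h\|^N\sqrt{r_\omega}\,\Big(\sqrt q+\frac\eta\delta\sqrt{2\mathcal Y}\Big).$$

It follows that

$$w\sqrt{\mathcal Y}\le C_\tau\big(\sqrt{r_\omega}+\sqrt{j_\omega}\big),\qquad C_\tau=\|h\|^N\Big(\sqrt{1+1/N}+\frac{\sqrt2\,\eta}\delta\Big).$$

Also $(\sqrt r+\sqrt j)^2\le(r+\lambda\kappa j)(1+1/(\lambda\kappa))$. Together with (18), this yields

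$$r_\omega+\lambda\kappa j_\omega\ge\frac{w^2}{C_\tau^2}\,\frac{\lambda\kappa}{1+\lambda\kappa}\Big(\mathcal D_I-\frac{PB^2}{(1-\delta)N}\Big).\tag{19}$$

**Average over levels.** Choose $\delta$ with $(1-\delta)^{-1}<1+\varepsilon$. The variable $1-\Phi(s_{(k)})$ is the $k$th smallest of $M$ independent uniforms. Hence $N(1-\Phi(s_{(k)}))$ converges in law to a Gamma variable of shape $k$. Choose $K$ so that the levels in Lemma 9 have probability at least $1-\varepsilon/2$ for all large $M$. On those levels, $C_\tau\to1$ uniformly.

Insert (19) into (17) on these levels, and use nonnegativity elsewhere. The ordered score values are independent of the identities of the experts holding them, and $\mathbb E\mathcal D_I=\mathcal D$. The expectation therefore factorizes.

Since $w\le1$, the first factor is at least $(\Psi_M(\lambda)-\varepsilon)_+$ for large $M$. The second is at least $\mathcal D-(1+\varepsilon)PB^2/M$. This proves (10) when the latter quantity is positive, and otherwise (10) is trivial. The threshold on $M$ depends only on $k$ and $\varepsilon$. □

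### E.3 Proof of Theorem 5

**The limiting threshold.** Define $m_M$ by $M(1-\Phi(m_M))=1$, and put $\xi_M(t)=m_M(t-m_M)$. We use two classical facts (Leadbetter et al., 1983). First, $\xi_M(s_{(1)})$ converges in law to a variable $\xi$ for which $\Gamma=e^{-\xi}$ is standard exponential. Second, $\mathbb Es_{(1)}\sim m_M$.

A standard normal conditioned to lie below $\tau$ has mean $-\varphi(\tau)/\Phi(\tau)$. Since the sum of all scores has mean zero,

$$(M-1)\,\mathbb E\big[\varphi(s_{(1)})/\Phi(s_{(1)})\big]=\mathbb Es_{(1)}.$$

Mills' ratio now gives $\kappa(m_M+t/m_M)\to e^{-t}$, locally uniformly in $t$. Thus $(\xi_M(s_{(1)}),\kappa(s_{(1)}))$ converges in law to $(\xi,\Gamma)$. The variables $\kappa(s_{(1)})$ are uniformly integrable, because they are nonnegative and have the same mean as their limit.

**Lower bound.** In the model (7), $\mathcal D=1$. The formula for $\mathcal T$ in Appendix C gives $B^2=1/W$. Also $\Psi_M(\lambda)\to\mathbb E[\lambda\Gamma/(1+\lambda\Gamma)]$. Theorem 4 gives the lower bound in (12).

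**Upper bound.** Finite sums of sinusoids are dense in $L^2$ of every finite measure on $\mathbb R$. Choose such a sum $\tilde\psi$, with Gaussian mean zero, close to $\psi$. Choose another, $\chi$, close to $t\mapsto(1+\lambda e^{-t})^{-1}$ in the norm $\big(\mathbb E[(1+\Gamma)f(\xi)^2]\big)^{1/2}$.

By the product-to-sum identities, $\chi(\xi_M(s_i))\,\tilde\psi(u_{ir}\cdot y)$ is a sum of $C_0$ ridge units. The number $C_0$ does not depend on $M$ or $W$.

Choose a set $J$ of $\min\{M,\lfloor Q/W\rfloor-C_0\}$ experts, so that $|J|/M\to\theta$. Give every repaired expert the construction (9) for all units owned by $J$. For $i\notin J$, add

$$\chi(\xi_M(s_i))\,W^{-1/2}\sum_r\tilde\psi(u_{ir}\cdot y).$$

The total width is at most $Q$. The part coming from (9) has no jump. For each $M$, it can be made arbitrarily close in $L^2$ to $F\cdot\mathbf 1\{(1)\in J\}$.

Write $\chi_M=\chi(\xi_M(s_{(1)}))$. By orthogonality of the units and (17), the infimum in (12) is at most

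$$\Big(1-\frac{|J|}M\Big)\,\mathbb E\Big[\|\chi_M\tilde\psi-\psi\|^2+\lambda\kappa(s_{(1)})\chi_M^2\|\tilde\psi\|^2\Big].$$

Let $M\to\infty$, using the boundedness of $\chi$ and uniform integrability. Then let both approximation errors tend to zero. The bound becomes

$$(1-\theta)\,\mathbb E\Big[\Big(\frac{\lambda\Gamma}{1+\lambda\Gamma}\Big)^2+\frac{\lambda\Gamma}{(1+\lambda\Gamma)^2}\Big]=(1-\theta)\,\mathbb E\frac{\lambda\Gamma}{1+\lambda\Gamma},$$

which is the right-hand side of (12). □
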